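# Completeness of CF-GKAT, One Label at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** CF-GKAT is an algebra of programs with loops, indicator variables, `break`, `continue`, `return` and `goto`. Van Koevering, Silva, Zhang and Kappé gave a calculus for it and proved it complete for bisimilarity by passing through a series of normal forms. We give a short, self-contained proof of the same theorem. Like the original proof, it takes environments to be finite and lets derivations use fresh labels. An induction on the number of bound labels shows that the calculus can compute the next transition of any program. A bisimulation then yields a derivation, with one use of the uniqueness rule for each of the two programs.

## 1 Introduction

Guarded Kleene Algebra with Tests (GKAT) [8] is an equational theory of `if` and `while`. Its extension CF-GKAT [10] adds the jumps and flags that appear when compilers restructure code. Van Koevering et al. [9] recently axiomatized CF-GKAT using judgments $E\vdash e\equiv f\dashv F$, where the *environments* $E$ and $F$ record the code at each label. Their main result is completeness: bisimilar programs are provably equivalent [9, Thm. 5.12].

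To see the difficulty, consider the environment

$$\ell = x{\leftarrow}1;\mathtt{goto}\,k,\qquad k=(x{\leftarrow}0;\mathtt{goto}\,\ell)+_t p,$$

where $+_t$ is a conditional on $t$. When $t$ holds, control circles between the labels forever, changing $x$ but performing no action. The calculus has to prove that this is the same as failure. Yet its uniqueness rule applies only to guarded recursion, and its rule for unproductive jumps applies only to a label that jumps to itself.

The proof in [9] analyzes chains of jumps through the whole environment. It removes the cycles at each label while tracking the effect on the other labels. It then rebuilds the environment twice more, to give labels first to derivatives and then to valuations. Finally it compares the resulting normal forms along coalgebra homomorphisms. Each of these four stages invokes the uniqueness rule.

We replace these stages by providing:

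1. an extensionality principle, which lets us check an equation one machine state at a time (Section 4);
2. a fundamental theorem for programs *in an environment*, proved by adding one label at a time, so that only self-jumps need attention (Sections 5.1 and 5.2);
3. a direct passage from a bisimulation to a derivation (Section 5.3).

**Scope.** We use the semantics of [9] and a subset of its rules. Free jumps, unmatched `break` and `continue`, and unproductive cycles are all allowed. Environments are finite, and labels come from an infinite supply. The syntax in [9] declares a finite label set, but its proof also creates fresh labels as needed, and Remark 5.6 shows that some such convention is necessary. We assume no result of [9]. Its separate soundness theorem is neither used nor reproved.

## 2 Overview

**Syntax.** Fix finite sets $T$ of primitive tests, $\Sigma$ of actions, $Y$ of variables and $I$ of values. Tests and expressions are given by

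$$b,c ::= 0\mid 1\mid t\mid x{=}i\mid b\wedge c\mid b\vee c\mid\neg b,$$

$$e,f ::= b\mid p\mid x{\leftarrow}i\mid\mathtt{return}\mid\mathtt{break}\mid\mathtt{continue}\mid\mathtt{goto}\,\ell\mid e+_bf\mid e;f\mid e\triangleleft f\mid e^{(b)}.$$

These are the reduced expressions of [9]. The term $e^{(b)}$ is a while loop. The term $e\triangleleft f$ runs $e$ as the remainder of a loop body and then resumes $f$. We let $\circ$ range over $;$ and $\triangleleft$, both of which bind more tightly than $+_b$. An *environment* is a finite partial map from labels to expressions. A comma denotes the union of environments with disjoint domains.

**Evaluation.** We prefix an expression with a term that fixes all tests and variables. Behind this prefix the axioms act as an interpreter, and can run the expression up to its first action or exit. Only runs that reach neither require a further argument.

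**One label at a time.** In the example above, bind $k$ first. A jump to $\ell$ is then an ordinary exit, and there is no cycle. Now bind $\ell$. The calculus can already run through $k$, so the cycle appears as a jump from $\ell$ to itself, which the rule for unproductive jumps removes.

**Completeness.** A finite bisimulation defines a guarded environment with one label per related pair. Each of the two programs solves these equations with its own states, and is therefore provably equal to a common third program.

## 3 Semantics

An *atom* $\alpha$ is a truth assignment to $T$, also read as a conjunction of literals. A *valuation* is a map $\pi\in I^Y$. A *point* is a pair $w=(\alpha,\pi)$, and $w\models b$ means that $b$ is true at $w$. There are finitely many points.

A *state* is a pair $(e,\pi)$. An *outcome* is either an action step $(p,s)$, with $s$ a state, or one of the *continuations*

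$$\bot,\quad\mathsf{ret},\quad(\mathsf{acc},\sigma),\quad(\mathsf{brk},\sigma),\quad(\mathsf{cont},\sigma),\quad(\mathsf{jmp}\,\ell,\sigma)\qquad(\sigma\in I^Y).$$

We recall the outcome $\partial(e,w)$ of $e$ at $w=(\alpha,\pi)$ from [9, Fig. 5]. For primitives it is:

| $e$ | $\partial(e,w)$ |
|---|---|
| $b$ | $(\mathsf{acc},\pi)$ if $w\models b$, otherwise $\bot$ |
| $p$ | $(p,(1,\pi))$ |
| $x{\leftarrow}i$ | $(\mathsf{acc},\pi[x{\leftarrow}i])$ |
| $\mathtt{return}$ | $\mathsf{ret}$ |
| $\mathtt{break}$, $\mathtt{continue}$, $\mathtt{goto}\,\ell$ | $(\mathsf{brk},\pi)$, $(\mathsf{cont},\pi)$, $(\mathsf{jmp}\,\ell,\pi)$ respectively |

The outcome of $e+_bf$ is that of $e$ if $w\models b$, and that of $f$ otherwise.

For $e\circ f$, let $r=\partial(e,w)$. We say that $e$ *hands over* from $w$ to $(\alpha,\sigma)$ if $r=(\mathsf{acc},\sigma)$, or if $\circ$ is $\triangleleft$ and $r=(\mathsf{cont},\sigma)$. Then

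$$\partial(e\circ f,w)=\begin{cases}\partial(f,w')&\text{if $e$ hands over from $w$ to $w'$},\\(\mathsf{acc},\sigma)&\text{if $\circ$ is $\triangleleft$ and }r=(\mathsf{brk},\sigma),\\(p,(e'\circ f,\sigma))&\text{if }r=(p,(e',\sigma)),\\ r&\text{otherwise.}\end{cases}$$

Finally, $\partial(e^{(b)},w)$ is $(\mathsf{acc},\pi)$ if $w\not\models b$, and $\partial(e\triangleleft e^{(b)},w)$ if $w\models b$. If this unfolding never ends, the outcome is $\bot$.

**Jump resolution.** In an environment $E$, bound jumps are followed:

$$\partial_E(e,w)=\begin{cases}\partial_E(E(\ell),(\alpha,\sigma))&\text{if }\partial(e,w)=(\mathsf{jmp}\,\ell,\sigma)\text{ and }\ell\in\operatorname{dom}E,\\ \partial(e,w)&\text{otherwise.}\end{cases}$$

An infinite chain of jumps gives $\bot$. Thus $\partial_E(e,w)$ is never a jump to a label of $\operatorname{dom}E$, and it mentions only labels occurring in $e$ or $E$. For a state $s=(e,\pi)$ we write $\partial_E(s,\alpha)$ for $\partial_E(e,(\alpha,\pi))$.

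**Definition 3.1 (Bisimulation).** A relation $R$ on states is a *bisimulation from $E$ to $F$* if, for all $(s,t)\in R$ and all $\alpha$, the outcomes $\partial_E(s,\alpha)$ and $\partial_F(t,\alpha)$ are either the same continuation, or steps $(p,s')$ and $(p,t')$ with $(s',t')\in R$. We write $s{\downarrow_E}\sim t{\downarrow_F}$ if some such $R$ contains $(s,t)$.

**Lemma 3.2 (Finiteness).** *For any $e$ and $E$, only finitely many states are reachable from the states $(e,\pi)$ by action steps of $\partial_E$.*

*Proof.* Define a finite set $N(h)\ni h$ by $N(h)=\{h,1\}$ for primitive $h$, and

$$\begin{aligned}N(f+_bg)&=\{f+_bg\}\cup N(f)\cup N(g),\\ N(f\circ g)&=\{f'\circ g: f'\in N(f)\}\cup N(g),\\ N(f^{(b)})&=\{f^{(b)}\}\cup\{f'\triangleleft f^{(b)}: f'\in N(f)\}.\end{aligned}$$

By induction on $h$, the set $N(h)$ is closed under action steps of $\partial$ at every point. Indeed, a step of a choice or composition comes from a step of one of its operands, and a step of $f^{(b)}$ comes from a step of $f$ in the last unfolding. A step of $\partial_E$ is a $\partial$-step of the current expression or of some $E(\ell)$. So all reachable expressions lie in $N(e)\cup\bigcup_\ell N(E(\ell))$. ∎

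## 4 Axiomatization

### 4.1 The Rules

We write $(E,e)\equiv(F,f)$ for the judgment $E\vdash e\equiv f\dashv F$. By definition it is an equivalence relation on such pairs. We abbreviate it to $e\equiv_Ef$ when $E=F$, and to $e\equiv f$ when both environments are empty. These are the rules we need, numbered as in [9, Fig. 6].

**Tests.** The relation $=_{\mathsf{BA}}$ is generated by the laws of Boolean algebra, together with (B1) $x{=}i\wedge x{=}j=_{\mathsf{BA}}0$ for $i\ne j$, and (B2) $\bigvee_{i\in I}x{=}i=_{\mathsf{BA}}1$.

**Guarded choice.**

- (G1) $e+_be\equiv e$
- (G2) $e+_bf\equiv f+_{\neg b}e$
- (G3) $(e+_bf)+_cg\equiv e+_{b\wedge c}(f+_cg)$
- (G4) $e+_bf\equiv b;e+_bf$

**Sequencing.**

- (S1) $(e;f);g\equiv e;(f;g)$
- (S2) $0;e\equiv0$, (S3) $1;e\equiv e$, (S4) $e;1\equiv e$, (S5) $b;c\equiv b\wedge c$
- (S6–S9) $z;e\equiv z$, where $z$ is $\mathtt{return}$, $\mathtt{continue}$, $\mathtt{break}$ or $\mathtt{goto}\,\ell$

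**Loops.**

- (L1) $1\triangleleft e\equiv e$
- (L2–L4) $z\triangleleft e\equiv z$, where $z$ is $0$, $\mathtt{return}$ or $\mathtt{goto}\,\ell$
- (L5) $\mathtt{break}\triangleleft e\equiv1$, (L6) $\mathtt{continue}\triangleleft e\equiv e$
- (L7, L8) $(u;f)\triangleleft g\equiv u;(f\triangleleft g)$, where $u$ is an action or an assignment
- (L9) $(e+_bf)\triangleleft g\equiv e\triangleleft g+_bf\triangleleft g$
- (L10) $e^{(b)}\equiv e\triangleleft e^{(b)}+_b1$
- (L11) If $((c\wedge b);e)\triangleleft\neg(c\wedge b)\equiv0$, then $e^{(b)}\equiv(\neg c;e)^{(b)}$.

**Indicators.** Here $x\ne y$.

- (A1) $x{\leftarrow}i;p\equiv p;x{\leftarrow}i$
- (A2) $x{\leftarrow}i;x{=}i\equiv x{\leftarrow}i$, (A3) $x{=}i;x{\leftarrow}i\equiv x{=}i$
- (A4) $x{\leftarrow}i;x{\leftarrow}j\equiv x{\leftarrow}j$, (A8) $x{\leftarrow}i;y{\leftarrow}j\equiv y{\leftarrow}j;x{\leftarrow}i$
- (A5) $x{\leftarrow}i;\mathtt{return}\equiv\mathtt{return}$, (A7) $x{\leftarrow}i;0\equiv0$
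- (A6, A9) $x{\leftarrow}i;(e+_cf)\equiv x{\leftarrow}i;e+_cx{\leftarrow}i;f$, where $c$ is $t\in T$ or $y{=}j$

**Contextual rules.**

- (C1) If $e\equiv_Ef$, then $e\equiv_{E,\ell=g}f$.
- (C2) If $g\equiv_Eg'$, then $((E,\ell=g),e)\equiv((E,\ell=g'),e)$.
- (C3) If neither $E$ nor $e$ contains $\mathtt{goto}\,\ell$ with $\ell\in\operatorname{dom}F$, then $((E,F),e)\equiv(E,e)$.
- (C5) $\mathtt{goto}\,\ell\equiv_EE(\ell)$ for $\ell\in\operatorname{dom}E$.
- (C6) If $\neg b;f;b\equiv_E0$, then $((E,\ell=g+_bf;\mathtt{goto}\,\ell),e)\equiv((E,\ell=b;g),e)$.
- (C7, uniqueness) If $\operatorname{dom}F=\operatorname{dom}G$, $G$ is guarded, and $\mathtt{goto}\,\ell\equiv_FG(\ell)$ for all $\ell\in\operatorname{dom}G$, then $(F,e)\equiv(G,e)$.

Here $G$ is *guarded* if no outcome $\partial(G(\ell),w)$ is a jump to a label of $\operatorname{dom}G$. Our C5 is the simplest instance of the substitution rule of [9].

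**Congruence.** Tests equal under $=_{\mathsf{BA}}$ are interchangeable as assertions and as guards of choices (CG5, CG6). Each $\equiv_E$ is preserved by $g;(-)$ and by $+_b$ (CG1, CG4). The relation $\equiv$ is also preserved by $(-)\circ g$ (CG8, CG9).

We use congruence, Boolean algebra and S1–S5 tacitly. We also use tacitly that, by C1, $\equiv_E$ implies $\equiv_{E'}$ whenever $E\subseteq E'$. Left operands of $\circ$ are rewritten only with equations from the empty environment.

### 4.2 Derived Facts

**Lemma 4.1.** *Let $u$ be a sequence of tests, assignments and actions. Let $c$ be $t$, $\neg t$, or $y{=}j$ with $y\neq x$. Then*

$$e+_b0\equiv b;e,\tag{1}$$
$$b;(e+_bf)\equiv b;e,\tag{2}$$
$$(u;e)\circ f\equiv u;(e\circ f),\tag{3}$$
$$x{\leftarrow}i;c\equiv c;x{\leftarrow}i.\tag{4}$$

*Proof.* For (1), apply G1, G4, G2 and G4 in turn:

$$b;e\equiv b;e+_{\neg b}b;e\equiv0+_{\neg b}b;e\equiv b;e+_b0\equiv e+_b0.$$

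For (2), fact (1) and G2–G4 give

$$b;(e+_bf)\equiv(f+_{\neg b}e)+_b0\equiv f+_0(e+_b0)\equiv0+_0(e+_b0).$$

The last term does not depend on $f$, so we may replace $f$ by $e$ and apply G1.

For (3), move the factors of $u$ out one by one. Rules S1, L7 and L8 cover everything except a test under $\triangleleft$. In that case (1), L9 and L2 give

$$(b;e)\triangleleft f\equiv(e+_b0)\triangleleft f\equiv e\triangleleft f+_b0\equiv b;(e\triangleleft f).$$

For (4), use (1), then A6 or A9 (with G2 if $c=\neg t$), and A7:

$$x{\leftarrow}i;c\equiv x{\leftarrow}i;(1+_c0)\equiv x{\leftarrow}i+_c0\equiv c;x{\leftarrow}i.\qquad∎$$

### 4.3 Reasoning at a Point

Enumerate $Y=\{x_1,\dots,x_n\}$. For $w=(\alpha,\pi)$ put

$$\pi!:=x_1{\leftarrow}\pi(x_1);\cdots;x_n{\leftarrow}\pi(x_n),\qquad w!:=\alpha;\pi!,\qquad w?:=\alpha\wedge\bigwedge_{x\in Y}x{=}\pi(x).$$

Empty products are $1$. The test $w?$ holds at $w$ and at no other point. Repeated use of A1, A4, A5, A7 and A8 gives

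$$\begin{gathered}\pi!;x{\leftarrow}i\equiv\pi[x{\leftarrow}i]!,\qquad\pi!;\sigma!\equiv\sigma!,\qquad\pi!;p\equiv p;\pi!,\\ \pi!;\mathtt{return}\equiv\mathtt{return},\qquad\pi!;0\equiv0.\end{gathered}\tag{5}$$

In particular $w!;0\equiv\alpha;0\equiv0$.

**Lemma 4.2 (Selection).** *If $w\models b$, then $w!;b\equiv w!$ and $w!;(e+_bf)\equiv w!;e$. Otherwise $w!;b\equiv0$ and $w!;(e+_bf)\equiv w!;f$.*

*Proof.* First, $w!;w?\equiv w!$. Indeed, (4) moves each conjunct of $w?$ to the left until it is absorbed, either by $\alpha$ or, using A2, by the assignment to its variable.

Next, in the Boolean order, $w?\le b$ if $w\models b$, and $w?\le\neg b$ otherwise. This is an induction on $b$, using B1 for indicator tests.

So if $w\models b$, then $w!;b\equiv w!;w?;b\equiv w!;w?\equiv w!$, and (2) selects the left branch. If $w\not\models b$, then likewise $w!\equiv w!;\neg b$. Hence $w!;b\equiv w!;0\equiv0$, and G2 and (2) select the right branch. ∎

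**Lemma 4.3 (Extensionality).** *If $w!;e\equiv_Ew!;f$ for every point $w$, then $e\equiv_Ef$.*

*Proof.* We have $w?;w!\equiv w?$, because $w?$ absorbs $\alpha$ by S5 and each $x{\leftarrow}\pi(x)$ by A3. Hence the set $B$ of tests $b$ with $b;e\equiv_Eb;f$ contains every $w?$. It also contains $0$. It is closed under disjunction, since G1, G2 and G4 give

$$(b\vee c);h\equiv b;h+_b\neg b;(c;h)$$

for every $h$. By B2 and distributivity, $\bigvee_ww?=_{\mathsf{BA}}1$. So $1\in B$. ∎

Enumerate the points as $w_1,\dots,w_m$, and define the *guarded sum*

$$\bigoplus_ve_v:=e_{w_1}+_{w_1?}\bigl(\cdots(e_{w_m}+_{w_m?}0)\cdots\bigr).$$

Its outcome at $w$ is that of $e_w$. The only equation we need about sums follows from selection:

$$w!;\bigoplus_ve_v\equiv w!;e_w.\tag{6}$$

## 5 Completeness

We first show that the calculus computes $\partial$, then that it computes $\partial_E$, and finally we turn a bisimulation into a derivation.

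### 5.1 Fundamental Theorem without Labels

States and outcomes can be read back as expressions:

$$\lceil(h,\sigma)\rceil=\sigma!;h,\qquad\lceil(p,s)\rceil=p;\lceil s\rceil,\qquad\lceil\bot\rceil=0,\qquad\lceil\mathsf{ret}\rceil=\mathtt{return}.$$

The continuations $(\mathsf{acc},\sigma)$, $(\mathsf{brk},\sigma)$, $(\mathsf{cont},\sigma)$ and $(\mathsf{jmp}\,\ell,\sigma)$ are read as $\sigma!;z$, where $z$ is $1$, $\mathtt{break}$, $\mathtt{continue}$ and $\mathtt{goto}\,\ell$ respectively. By (5), every state or outcome $r$ satisfies

$$w!;\lceil r\rceil\equiv\alpha;\lceil r\rceil\qquad\text{for }w=(\alpha,\pi).\tag{7}$$

**Definition 5.1.** An expression $h$ *evaluates* at $w=(\alpha,\pi)$ in $E$ if

$$w!;h\equiv_E\alpha;\lceil\partial_E(h,w)\rceil.$$

A pair $(h,w)$ *reduces* to $(h',w')$ in $E$ if $w$ and $w'$ have the same atom, $\partial_E(h,w)=\partial_E(h',w')$, and $w!;h\equiv_Ew'!;h'$.

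If $(h,w)$ reduces to $(h',w')$ and $h'$ evaluates at $w'$, then $h$ evaluates at $w$. For the rest of this subsection the environment is empty.

**Lemma 5.2 (Composition).** *Suppose $e$ evaluates at $w$, and let $f$ be arbitrary. If $e$ hands over from $w$ to $w'$ in $e\circ f$, then $(e\circ f,w)$ reduces to $(f,w')$. If $e$ does not hand over, then $e\circ f$ evaluates at $w$.*

*Proof.* Let $w=(\alpha,\pi)$ and $r=\partial(e,w)$. By (3),

$$w!;(e\circ f)\equiv(w!;e)\circ f\equiv(\alpha;\lceil r\rceil)\circ f.$$

If $r=(p,(e',\sigma))$, then (3) turns this into $\alpha;p;\sigma!;(e'\circ f)$, as required.

Otherwise (3) turns it into $\alpha;(z\circ f)$ or $\alpha;\sigma!;(z\circ f)$, where $z$ is one of $0$, $\mathtt{return}$, $1$, $\mathtt{break}$, $\mathtt{continue}$, $\mathtt{goto}\,\ell$. There is one axiom for each $z$ and $\circ$:

- In the three hand-over cases, $z\circ f\equiv f$ by S3, L1 and L6.
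- We have $\mathtt{break}\triangleleft f\equiv1$ by L5.
- In the other eight cases, $z\circ f\equiv z$ by S2, S6–S9 and L2–L4.

These match the clauses defining $\partial(e\circ f,w)$. ∎

**Lemma 5.3.** *In the empty environment, every expression evaluates at every point.*

*Proof.* We use structural induction. Tests are covered by selection. Actions, assignments and $\mathtt{return}$ are covered by (5), and the other primitives evaluate by definition. A choice reduces to one of its branches by selection. Compositions are covered by Lemma 5.2.

Let $h=e^{(b)}$. By L10 and selection, $h$ evaluates at $w$ if $w\not\models b$, and $(h,w)$ reduces to $(e\triangleleft h,w)$ if $w\models b$. Write $w\to w'$ when $w\models b$ and $e$ hands over from $w$ to $w'$ under $\triangleleft$. Each point has at most one successor. By Lemma 5.2, $(h,w)$ reduces to $(h,w')$ when $w\to w'$, and $h$ evaluates at points without a successor. So $h$ evaluates at every point whose $\to$-path is finite.

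Let $D$ be the set of points whose path is infinite. It is closed under $\to$, and $\partial(h,w)=\bot$ on $D$. It remains to derive $w!;h\equiv0$ for $w\in D$.

Put $d=\bigvee_{w\in D}w?$ and $c=d\wedge b$. Both tests hold exactly on $D$. By (3),

$$w!;((c;e)\triangleleft\neg c)\equiv w!;c;(e\triangleleft\neg c).$$

For $w\notin D$ this is equivalent to $0$ by selection. For $w\in D$ with $w\to w'$, selection and Lemma 5.2 turn it into $w'!;\neg c$, which is equivalent to $0$ because $w'\in D$. Extensionality now gives the premise of L11, so $h\equiv h'$ for $h'=(\neg d;e)^{(b)}$. For $w\in D$, rule L10, selection and (3) yield

$$w!;h\equiv w!;h'\equiv w!;\neg d;(e\triangleleft h')\equiv0.\qquad∎$$

### 5.2 Fundamental Theorem in an Environment

The next statement concerns all expressions, including those with free jumps. This lets the induction treat a label as an exit until it is bound.

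**Theorem 5.4 (Fundamental Theorem).** *In every finite environment, every expression evaluates at every point.*

*Proof.* We use induction on the number of bound labels, starting from Lemma 5.3. Assume the claim for $E$, and let $E'=(E,\ell=g)$.

*Reduction to $\mathtt{goto}\,\ell$.* Take any $h$ and $w=(\alpha,\pi)$. Resolution in $E'$ follows the same chain as resolution in $E$ until the first jump to $\ell$. Together with the induction hypothesis and C1, this gives two cases:

- (a) If $\partial_E(h,w)=(\mathsf{jmp}\,\ell,\sigma)$, then $(h,w)$ reduces to $(\mathtt{goto}\,\ell,(\alpha,\sigma))$ in $E'$.
- (b) Otherwise $\partial_{E'}(h,w)=\partial_E(h,w)$, and $h$ evaluates at $w$ in $E'$.

So it suffices to show that $\mathtt{goto}\,\ell$ evaluates at every point in $E'$.

*Finite paths.* For $w=(\alpha,\pi)$, write $w\to(\alpha,\sigma)$ when $\partial_E(g,w)=(\mathsf{jmp}\,\ell,\sigma)$. By C5, $(\mathtt{goto}\,\ell,w)$ reduces to $(g,w)$ in $E'$. If $w\to w'$, it reduces further to $(\mathtt{goto}\,\ell,w')$ by (a). If $w$ has no successor, then $g$ evaluates at $w$ by (b). So $\mathtt{goto}\,\ell$ evaluates at every point whose path is finite.

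*Infinite paths.* Let $D$ be the set of the remaining points, which is closed under $\to$, and put $d=\bigvee_{w\in D}w?$. On $D$ we have $\partial_{E'}(\mathtt{goto}\,\ell,w)=\bot$, so we must derive $w!;\mathtt{goto}\,\ell\equiv_{E'}0$.

Let $a=\bigoplus_wa_w$, where $a_w=\sigma!$ if $w\to(\alpha,\sigma)$, and $a_w=0$ if $w$ has no successor. By (5) and (6), $w!;a\equiv w'!$ whenever $w\to w'$. We claim that

$$g\equiv_Eg+_{\neg d}a;\mathtt{goto}\,\ell\qquad\text{and}\qquad d;a;\neg d\equiv0.\tag{8}$$

By extensionality we may check both equations behind each $w!$. For $w\notin D$ they follow from selection. For $w\in D$ with $w\to w'$, the induction hypothesis gives

$$w!;g\equiv_Ew'!;\mathtt{goto}\,\ell\equiv w!;a;\mathtt{goto}\,\ell,$$

and selection gives the first equation. For the second, $w!;d;a;\neg d\equiv w'!;\neg d\equiv0$, because $w'\in D$.

Apply C2 with the first equation of (8). Then apply C6 with the second, taking $b=\neg d$ and $f=a$. We obtain $(E',h)\equiv(E'',h)$ for every $h$, where $E''=(E,\ell=\neg d;g)$. For $w\in D$, rule C5 and selection now give

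$$(E',w!;\mathtt{goto}\,\ell)\equiv(E'',w!;\mathtt{goto}\,\ell)\equiv(E'',w!;\neg d;g)\equiv(E'',0)\equiv(E',0).\qquad∎$$

### 5.3 From a Bisimulation to a Derivation

**Theorem 5.5 (Completeness).** *Let $e,f$ be expressions and $E,F$ finite environments, over an infinite supply of labels. If $(e,\pi){\downarrow_E}\sim(f,\pi){\downarrow_F}$ for all $\pi\in I^Y$, then $E\vdash e\equiv f\dashv F$.*

*Proof.* Take the union of the given bisimulations, restricted to states reachable from the $(e,\pi)$ in $E$ and from the $(f,\pi)$ in $F$. By Lemma 3.2 this is a finite bisimulation $R$, and it contains each pair $((e,\pi),(f,\pi))$. For the pairs $(s,t)\in R$, choose distinct labels $\ell_{s,t}$ that are neither bound nor mentioned in $e,f,E,F$.

*The common program.* Define an environment $G$ and an expression $m$ by

$$G(\ell_{s,t})=\bigoplus_{(\alpha,\pi)}g_{s,t,\alpha},\qquad m=\bigoplus_{(\alpha,\pi)}\mathtt{goto}\,\ell_{(e,\pi),(f,\pi)},$$

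where

$$g_{s,t,\alpha}=\begin{cases}\lceil r\rceil&\text{if }\partial_E(s,\alpha)=\partial_F(t,\alpha)=r\text{ is a continuation},\\ p;\mathtt{goto}\,\ell_{s',t'}&\text{if }\partial_E(s,\alpha)=(p,s')\text{ and }\partial_F(t,\alpha)=(p,t').\end{cases}$$

The construction treats the two programs symmetrically, so it suffices to derive $(E,e)\equiv(G,m)$.

*The system and its solution.* Extend $E$ to $E^+$ by setting $E^+(\ell_{s,t})=\lceil s\rceil$. Rule C7 needs equal domains, so we also extend $G$ to $G^+$ by setting

$$G^+(k)=\bigoplus_w\lceil\partial_E(\mathtt{goto}\,k,w)\rceil\qquad\text{for }k\in\operatorname{dom}E.$$

Every summand in $G^+$ either begins with an action, or is $\lceil r\rceil$ for a continuation $r$ produced by $\partial_E$. In the latter case its outcome is $r$. If $r$ is a jump, its target is neither in $\operatorname{dom}E$ nor fresh. Hence $G^+$ is guarded. For the same reason, $G$ and $m$ contain no $\mathtt{goto}$ to a label of $\operatorname{dom}E$.

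We check $\mathtt{goto}\,\ell\equiv_{E^+}G^+(\ell)$ for each bound label $\ell$, using extensionality. For $\ell\in\operatorname{dom}E$, this is Theorem 5.4 together with (6) and (7). For $\ell=\ell_{s,t}$ and $w=(\alpha,\pi)$,

$$\begin{aligned}w!;\mathtt{goto}\,\ell_{s,t}&\equiv_{E^+}\alpha;\lceil s\rceil&&\text{C5, (7)}\\&\equiv_{E^+}w!;\lceil\partial_E(s,\alpha)\rceil&&\text{Theorem 5.4 in }E,\ (7)\\&\equiv_{E^+}w!;g_{s,t,\alpha}&&\text{C5}\\&\equiv_{E^+}w!;G^+(\ell_{s,t})&&(6).\end{aligned}$$

The second line uses that $\alpha;\lceil s\rceil$ is $(\alpha,\sigma)!;h$ when $s=(h,\sigma)$. The third line is an identity for a continuation, and for an action step it replaces $p;\lceil s'\rceil$ by $p;\mathtt{goto}\,\ell_{s',t'}$.

*The derivation.* By (6), C5 and (5), we have $w!;m\equiv_{E^+}w!;\pi!;e\equiv w!;e$ for every $w=(\alpha,\pi)$. So $e\equiv_{E^+}m$ by extensionality. Therefore

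$$(E,e)\overset{\text{C3}}{\equiv}(E^+,e)\equiv(E^+,m)\overset{\text{C7}}{\equiv}(G^+,m)\overset{\text{C3}}{\equiv}(G,m).\qquad∎$$

**Remark 5.6 (Fresh labels).** The theorem would fail if derivations were confined to an arbitrary fixed label set. Take no labels, no variables and no primitive tests, and let $\Sigma=\{p\}$. The contextual rules then yield only reflexivity.

Give an expression the value $(n,r)$ if it performs $n$ actions and ends with continuation $r$. Give it the value $\infty_n$ if it eventually repeats a loop body forever, with $n\ge1$ actions per round. These values are compositional, and $\infty_n$ absorbs any actions before it and any code after it. They validate the non-contextual axioms. In particular, absorption gives L10. The only nontrivial case of L11 has $b=c=1$, where the premise forces both loops to have value $(0,\bot)$. But the bisimilar programs $p^{(1)}$ and $(p;p)^{(1)}$ have values $\infty_1$ and $\infty_2$.

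## 6 Related Work

**CF-GKAT.** The language is due to Zhang et al. [10]. The semantics, calculus and completeness theorem considered here are due to Van Koevering et al. [9], and we retain several of their ideas:

- Our read-back map is their *sys*, up to A1, and Lemma 5.3 is a pointwise form of their fundamental theorem [9, Thm. 5.4].
- The set $D$ in the loop case is their largest invariant.
- They too apply C6 to a guarded sum of assignments, and their proof ends with a form of extensionality.
- Resolving jumps in stages appears in their soundness proof.

What differs is the induction on environments in Theorem 5.4, which does not use C7, and the solution $\ell_{s,t}=\lceil s\rceil$ placed directly over the original environment. Together these replace the three-stage normal form [9, Thm. 5.8] and the homomorphism lemma [9, Lem. 5.11]. Selection and extensionality replace the Boolean normal form and the laws for rearranging guarded sums.

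**Unique solutions.** Showing that two equivalent terms solve one guarded system is the method of Salomaa [5] and Milner [4]. For GKAT, Smolka et al. [8] read this system off a bisimulation, as we do, and Schmid et al. [6] prove completeness for bisimilarity. Facts (1) and (2) and guarded sums also come from [8]. Treating simultaneous recursion one variable at a time goes back to Bekić [2]. It is standard in calculi with a recursion binder, including the one for guarded choice in [7].

**Mutable state.** Complete tests and assignments are familiar from NetKAT [1] and KAT+B! [3]. The notation $!$ and $?$ is borrowed from the latter.

## 7 Conclusion and Future Work

For finite environments and with fresh labels available, completeness of CF-GKAT follows from an induction on expressions, an induction on labels, and one application of uniqueness per program. The proof also shows that a smaller calculus is complete. It never uses the rules G5, C4, CG2, CG3, CG7 or CG10 of [9]. It needs substitution only for a bare $\mathtt{goto}$, and congruence only within a single environment.

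The proof in [9] is mechanized in Rocq, whereas this one has not been machine-checked. Formalizing it against the same axioms is a natural next step.
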